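\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\DL}{\mathsf{D}_{\rm L}}
\newcommand{\DP}{\mathsf{D}_{\rm P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{Minimax sequential subspace change-point detection\\ from fixed to polynomial dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quickest detection of a rank-one covariance spike of strength $\rho$ and unknown direction in $\mathbb{R}^k$, when the average run length must be at least $\gamma$. We determine the minimax delay up to the effect of multiplying $\gamma$ by a constant, uniformly over $2\le k\le\rho\sqrt\gamma$ and over bounded, possibly vanishing, $\rho$. The result holds under both Lorden's and Pollak's criteria, and a window-limited mixture CUSUM attains it. For fixed $\rho$ and $k\gg\log\gamma$, the delay exceeds the spectral transition time $(k-1)/\rho^2$ by $\rho^{-2}[12(1+\rho)^2k^2\log(\gamma/k^{3/4})]^{1/3}(1+o(1))$. The CUSUM that knows the direction can be matched to first order if and only if $k=o(\log\gamma)$.
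\end{abstract}

\section{Introduction}

A weak source that begins to act on a large sensor array adds a low-rank term to the covariance of the measurements. A detector must then learn the direction of this term from the same samples that it uses to raise the alarm.

Xie, Moustakides and Xie \cite{XMX18} proposed the Subspace-CUSUM for this problem. Using a Gaussian approximation of the sample eigenvector, they showed that its delay is asymptotically equivalent to that of the CUSUM with known direction, with an excess of order $\sqrt{\log\gamma}$. In their theorem the average run length (ARL) $\gamma$ tends to infinity while the dimension $k$ and the signal-to-noise ratio (SNR) $\rho$ stay fixed. For a large array, however, $k$ is much larger than $\log\gamma$ at any realistic ARL.

The procedure was developed further in \cite{XXM20,XMX23} and extended to higher rank in \cite{Lee}. For regular models of fixed dimension, aggregating several windows reduces the excess to $O((\log\log\gamma)^2)$ \cite{HPK}. Mixture rules and nonanticipating estimates are the classical ways to handle an unknown parameter \cite{Pollak87,Lai98,LP05}. In exponential families of fixed dimension their excess is of order $\log\log\gamma$, and Siegmund and Yakir \cite{SY08} proved a minimax property with vanishing error in that setting. In high dimension, spectral statistics have been used for online monitoring \cite{Bao}, but the sharp theory concerns a fixed sample size $n$. The top eigenvalue separates from the bulk at $n\approx k/\rho^2$ \cite{BBP,Paul}, and below this point the two hypotheses are contiguous \cite{OMH}. Null limit laws near the transition are known for the likelihood ratio in the Wigner model \cite{Landon,JKOP} and for the Wishart log-determinant \cite{CL}.

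In this paper we prove that the minimax delay $\mathsf D^*$ satisfies
\begin{equation}\label{eq:intro}
J(\mathsf D^*)=\log(\rho^2\gamma)-\frac34\log\Big(1+\frac{k}{\log(\rho^2\gamma)}\Big)+O(1),
\end{equation}
where $J$ is the explicit function in \eqref{eq:J}. The remainder is bounded uniformly for $2\le k\le\rho\sqrt\gamma$ and bounded $\rho$. This replaces the first-order statement of \cite{XMX18} by matching upper and lower bounds, in dimensions that may be exponentially larger than $\log\gamma$. For fixed $k$, \eqref{eq:intro} reduces to the familiar $\log\log\gamma$ expansion. The main contribution is the range $k\gg\log\gamma$, where the alarm comes just after the spectral transition and the estimated direction is still almost orthogonal to the true one.

Section \ref{sec:model} fixes the model and the criteria. Section \ref{sec:proc} introduces the procedure and the basic estimate for its statistic. Section \ref{sec:an} gives the performance bounds and the main theorem, and Section \ref{sec:ex} evaluates them in several regimes. The longer proofs are in the Appendix.

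\section{Subspace change-point detection}\label{sec:model}

We use the emerging subspace model of \cite{XMX18}, with the known noise power normalized to one. The observations are independent, and
\[
x_t\sim\mathcal N(0,I_k)\quad(t\le\tau),\qquad x_t\sim\mathcal N(0,I_k+\rho uu\tp)\quad(t>\tau).
\]
The unit vector $u$ and the change-point $\tau\ge0$ are unknown. The SNR $\rho$ is known, as it is in the optimized design of \cite{XMX18}. We write $\Pp^u_\tau$ for this law, $\Pp_\tau$ for the joint law when $u$ is uniform on the sphere, and $\Pp_\infty$ when there is no change.

A detector is a stopping time $T\ge1$ of the filtration $(\cF_t)$ of the data. Independent randomization may be included in $\cF_0$. The delays of Lorden \cite{Lorden} and Pollak \cite{Pollak85} are
\[
\DL(T)=\sup_{u,\tau}\operatorname*{ess\,sup}\E^u_\tau[(T-\tau)^+\mid\cF_\tau],\qquad
\DP(T)=\sup_{u,\tau}\E^u_\tau[T-\tau\mid T>\tau],
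\]
so that $\DP(T)\le\DL(T)$. Their infima subject to $\E_\infty T\ge\gamma$ are denoted by $\DL^*$ and $\DP^*$.

Throughout, $k\ge2$, $p=k-1$ and $0<\rho\le\bar\rho$, where $\bar\rho$ is arbitrary and fixed. The positive constants $c,C,C_0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\bar\rho$ unless stated otherwise. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

\section{Mixture subspace CUSUM}\label{sec:proc}

Let $\Sigma_{s,t}=\sum_{i=s+1}^tx_ix_i\tp$ and $\beta=\rho/(2(1+\rho))$. Averaging the likelihood ratio of $x_{s+1},\dots,x_t$ over the uniform probability $dv$ on the sphere gives
\[
L_{s,t}=(1+\rho)^{-(t-s)/2}\int e^{\beta v\tp\Sigma_{s,t}v}\,dv ,
\]
which depends only on the eigenvalues of $\Sigma_{s,t}$. We use a window-limited mixture rule of the type in \cite{Lai98}, with candidate change-points on a grid of spacing $m$:
\begin{equation}\label{eq:T}
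\cT=\inf\Big\{t\ge1:\ \max_{s\in m\mathbb Z,\ (t-w)^+\le s<t}\log L_{s,t}\ge b\Big\}.
\end{equation}
The grid lowers the threshold by about $\log m$ and costs at most $m$ samples of delay.

To choose $m,w,b$ we need to know how $Y_n=\log L_{0,n}$ grows after a change. Put $n_c=p/\rho^2$ and, for real $n\ge n_c$,
\[
q_n=\frac{n-n_c}{n+\rho n_c}.
\]
This is the limiting squared cosine between $u$ and the top unit eigenvector $\hat u_n$ of $\Sigma_{0,n}$ \cite{Paul}. Define
\begin{equation}\label{eq:J}
\begin{aligned}
J(n)&=\frac12\int_{n_c}^n\big[\rho q_t-\log(1+\rho q_t)\big]dt\\
&=\frac12\Big[\rho n-\frac p\rho-n\log\frac{\rho(1+\rho)n}{\rho n+p}-p\log\frac{\rho(\rho n+p)}{(1+\rho)p}\Big].
\end{aligned}
\end{equation}
The function $q_n$ is increasing and concave, its derivative is at most $C/n$, and $q_n\asymp1-n_c/n$. Hence, for $n>n_c$,
\begin{equation}\label{eq:scales}
J'\asymp\rho^2q_n^2,\qquad J\asymp(n-n_c)J'\asymp\rho^2nq_n^3,\qquad 0\le J''\le C\frac{J'^2}{J},\qquad q_n^{-3}\asymp1+\frac kJ .
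\end{equation}
The next lemma replaces the Gaussian approximation in \cite{XMX18}. It remains valid when $q_n$ is as small as $(k^{-1}\log k)^{1/3}$ times a constant.

\begin{lemma}\label{lem:static}
Let $K(n)=J(n)+\frac14\log(1/q_n)$ and $\omega_n=\min\{(u\tp\hat u_n)^2/q_n,\,2\}-1$. For every integer $n>n_c$ with $J(n)\ge\max\{C_0,\frac12\log k\}$ we have, under $\Pp_0$,
\begin{align}
|\E_0Y_n-K(n)|&\le C, & \|Y_n-K(n)\|_4&\le CJ(n)^{1/2},\label{eq:Y}\\
|\E_0\omega_n|&\le C/J(n), & \|\omega_n\|_4&\le CJ(n)^{-1/2}.\label{eq:omega}
\end{align}
\end{lemma}
\begin{proof} See Appendix \ref{app:static}.\end{proof}

By rotation invariance, the process $(Y_n,\omega_n)$ has the same law under $\Pp_0$ and under every $\Pp_0^u$. Under $\Pp_0$, $e^{-Y_n}$ is a martingale with mean one. Thus $\Pp_0(Y_n<Y_t-1\mid\cF_t)\le e^{-1}$ for $t\le n$. Markov's inequality and conditioning at the first passage give
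\begin{equation}\label{eq:max}
\Pp_0(Y_n\le-y)\le e^{-y},\qquad \Pp_0\Big(\max_{t\le n}Y_t\ge y\Big)\le2\,\Pp_0(Y_n\ge y-1).
\end{equation}

\section{Asymptotic analysis}\label{sec:an}

We assume in this section that
\begin{equation}\label{eq:range}
\rho^2\gamma\ge\max\{k^2,C_0\}
\end{equation}
for a sufficiently large $C_0$. Put $\ell=\log(\rho^2\gamma)$ and $\Lambda=\log(1+k/\ell)$, so that $\Lambda\le\log k\le\ell/2$. Define $n_*$ by
\begin{equation}\label{eq:nstar}
J(n_*)=\ell-\tfrac34\Lambda .
\end{equation}
Let $n_1,n_2,n_3$ be the first integers at which $J$ reaches $\ell/4$, $\ell/3$ and $2\ell$, respectively. Then $n_1<n_2<n_*<n_3$. The parameters of \eqref{eq:T} are
\begin{equation}\label{eq:par}
m=\big\lceil\rho^{-2}(1+k/\ell)^{2/3}\big\rceil,\qquad b=\log(1+\gamma/m),\qquad w=m\lceil2n_3/m\rceil .
\end{equation}

\subsection{Asymptotic performance}

Lemma \ref{lem:static} applies to all $n\ge n_1$. By \eqref{eq:scales}, $n_2-n_1\asymp n_3-n_c\asymp m\ell$. Also, on $[n_1,n_3]$,
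\begin{equation}\label{eq:local}
J'\asymp\rho^2q_n^2\asymp\frac1m,\qquad J''\le\frac{C}{h^2},\qquad K(n)=J(n)+\frac{\Lambda}{12}+O(1)=b+J(n)-J(n_*)+O(1),
\end{equation}
where $h=m\sqrt\ell$. Although $Y_n$ is not a random walk, it obeys Wald's identity up to a bounded error.

\begin{lemma}\label{lem:wald}
For every possibly randomized stopping time $N$ with $n_2\le N\le n_3$,
\[
\big|\E_0Y_N-b-J'(n_*)(\E_0N-n_*)\big|\le C+Ch^{-2}\,\E_0(N-n_*)^2 .
\]
\end{lemma}

Applied to the first passage over $b$, this gives the performance of the procedure.

\begin{proposition}\label{prop:up}
With the parameters \eqref{eq:par}, $\E_\infty\cT\ge\gamma$ and $\DL(\cT)\le n_*+Cm$.
\end{proposition}
\begin{proof} Both statements are proved in Appendix \ref{app:up}.\end{proof}

\subsection{Lower bound and minimax optimality}

A change of measure over one block of length $n_*$ shows only that the log-likelihood ratio must reach about $\log(\gamma/n_*)$. We need the larger value $\log(\gamma/m)$. We obtain it by showing that, at the time of the alarm, the data already locate the change-point to within $O(m)$ samples.

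\begin{proposition}\label{prop:low}
Every stopping time $T$ with $\E_\infty T\ge\gamma$ satisfies $\DP(T)\ge n_*-Cm$.
\end{proposition}
\begin{proof} See Appendix \ref{app:low}.\end{proof}

\begin{theorem}\label{thm:main}
For every $\bar\rho$ there are $C_0$ and $C$ such that, whenever $k\ge2$, $0<\rho\le\bar\rho$ and $\rho^2\gamma\ge\max\{k^2,C_0\}$, the procedure $\cT$ has ARL at least $\gamma$ and
\[
n_*-Cm\le\DP^*\le\DL^*\le\DL(\cT)\le n_*+Cm .
\]
Each of these three delays satisfies \eqref{eq:intro}. Moreover, every stopping time $T$ with $\DP(T)\le\DL(\cT)$ has $\E_\infty T\le C\gamma$.
\end{theorem}
\begin{proof}
The first assertion combines Propositions \ref{prop:up} and \ref{prop:low}. Since $J'\asymp1/m$ on $[n_1,n_3]$, it implies \eqref{eq:intro}. Replacing $\gamma$ by $a\gamma$, $a>1$, increases $\ell-\frac34\Lambda$ by at least $\log a$. So if $a$ is a large enough constant, \eqref{eq:intro} at level $a\gamma$ shows that $\E_\infty T\ge a\gamma$ forces $\DP(T)>\DL(\cT)$.
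\end{proof}

The coefficient $\frac34=\frac23+\frac1{12}$ has two sources. The first is the resolution $m$ with which the change-point can be located. The second is the term $\frac14\log(1/q_n)$ in Lemma \ref{lem:static}, which comes from the eigenvalues other than the largest.

\section{Examples}\label{sec:ex}

Let $\mathsf I_0=\frac12[\rho-\log(1+\rho)]$. For fixed $\rho$, the CUSUM that knows $u$ has delay $(1+o(1))\log\gamma/\mathsf I_0$ \cite{Lorden}.

\begin{corollary}
Fix $\rho$, let $\gamma\to\infty$ and $k=k(\gamma)\ge2$, and let $\mathsf D^*$ be either $\DL^*$ or $\DP^*$.
\begin{enumerate}
\item[(i)] If $k$ is fixed, then $\mathsf D^*=\big(\log\gamma+\frac{k-1}2\log\log\gamma\big)/\mathsf I_0+O_{k,\rho}(1)$.
\item[(ii)] If $k/\log\gamma\to\infty$ and $k\le\rho\sqrt\gamma$, then
\[
\mathsf D^*=\frac{k-1}{\rho^2}+\frac{1+o(1)}{\rho^2}\Big[12(1+\rho)^2k^2\log\frac{\gamma}{k^{3/4}}\Big]^{1/3}.
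\]
\item[(iii)] If $\rho\sqrt\gamma<k=o(\gamma)$, then $\mathsf D^*\sim k/\rho^2$.
\item[(iv)] $\mathsf D^*\sim\log\gamma/\mathsf I_0$ if and only if $k=o(\log\gamma)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) By \eqref{eq:J}, $J(n)=n\mathsf I_0-\frac p2\log n+O_{k,\rho}(1)$, and $m$ is bounded.

(ii) As $x\to0$, $J(n_c(1+x))\sim px^3/(12(1+\rho)^2)$. Also $J(n_*)\sim\log(\gamma/k^{3/4})=o(k)$ and $m\asymp(n_*-n_c)/\ell$.

(iii) For the upper bound, apply (ii) at the larger ARL level $k^2/\rho^2$. The lower bound follows from \eqref{eq:QS} and \eqref{eq:sub} in the Appendix, with $\eta>0$ fixed and arbitrarily small.

(iv) The ratio $J(n)/n$ depends only on $n/p$ and tends to $\mathsf I_0$ as $n/p\to\infty$. This gives sufficiency. Conversely, suppose $k\ge a\ell$ along a subsequence, with $a>0$. The value $\DP^*$ is nondecreasing in $k$, because a detector may pad the data with independent noise coordinates. So we may take $k=\lceil a\ell\rceil$. Then $m$ is bounded, and $J(n)\le\mathsf I_0(n-n_c)$ gives $n_*\ge(1/\mathsf I_0+a/\rho^2-o(1))\ell$.
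\end{proof}

Some restriction on $k$ is needed in Theorem \ref{thm:main}, since the rule $T=\lceil\gamma\rceil$ has delay far below $n_c$ when $k\gg\rho^2\gamma$. We do not claim that the exponent in \eqref{eq:range} is the best possible. In the range of (iii) we obtain only the first-order term.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:static}}\label{app:static}

In this proof $r$ is an arbitrary positive integer, and constants in bounds involving $r$ may depend on it. Take $u=e_1$. The $n\times k$ data matrix is $[y,Z]$, where $y\sim\mathcal N(0,(1+\rho)I_n)$ and $Z$ is an independent $n\times p$ standard Gaussian matrix. Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $Z\tp Z$, and $\lambda_1\ge\dots\ge\lambda_k$ those of $\Sigma=\Sigma_{0,n}$. They interlace: $\lambda_i\ge\mu_i\ge\lambda_{i+1}$.

Write $J=J(n)$, $q=q_n$, $\epsilon=1-n_c/n\asymp q$, $M=\rho n$, and
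\[
\mu_\pm=(\sqrt n\pm\sqrt p)^2,\qquad z=(1+\rho)(n+p/\rho),\qquad g=(z-\mu_+)/6 .
\]
Then $\sqrt{np}=M\sqrt{1-\epsilon}$ and $z-\mu_\pm=M(1\mp\sqrt{1-\epsilon})^2$. With \eqref{eq:scales} this gives
\begin{equation}\label{eq:sc2}
z\asymp\mu_+\asymp n,\qquad g\asymp Mq^2,\qquad \beta qg\asymp\frac{g^2}{nq}\asymp\frac{g\sqrt{Mg}}n\asymp J .
\end{equation}

Let $\cG=\{\mu_1\le\mu_++g\}=\{\mu_1\le z-5g\}$. We claim that $\Pp(\cG^c)\le Ce^{-cJ}$. Theorem 2 of \cite{LR} states that, for $0<a\le1$,
\[
\Pp(\mu_1\ge(1+a)\mu_+)\le C\exp\Big(-c\sqrt{np}\,a^{3/2}\min\Big\{a^{-1/2},\Big(\frac{n\vee p}{n\wedge p}\Big)^{1/4}\Big\}\Big).
\]
If $\epsilon\le1/2$, the claim follows by taking $a=\min\{1,g/\mu_+\}\asymp\rho q^2$ and using $n/p\ge\rho^{-2}$. If $\epsilon>1/2$, it follows from $\Pp(\sqrt{\mu_1}\ge\sqrt{\mu_+}+t)\le e^{-t^2/2}$ \cite{DS}, with $t\asymp\rho\sqrt n$.

\paragraph{Step 1: the resolvent.}
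We adapt the loop-equation moment method of \cite{BMP}. Put
\[
f(\mu)=\frac{\mu}{\zeta-\mu},\quad F(\zeta)=\sum_if(\mu_i),\quad D(\zeta)=\sqrt{\zeta-\mu_+}\sqrt{\zeta-\mu_-},\quad F_{0},F_1=\frac{\zeta-n-p\mp D}2,
\]
with principal square roots, and let $\delta=F-F_0$. Then $F_0F_1=np$, $F_0'=-F_0/D$, $F_0(z)=p/\rho$, $D(z)=M\epsilon$, and
\[
P:=(F+n)(F+p)-\zeta F=(F-F_0)(F-F_1)=\delta(\delta-D).
\]
For $\re\zeta>\mu_+$, the numbers $\zeta-n-p$ and $D$ lie in the same quadrant, so $|F_0|<\sqrt{np}\le M$.

The nonzero $\mu_i$ have joint density proportional to $\prod_i\mu_i^{(|n-p|-1)/2}e^{-\mu_i/2}\prod_{i<j}|\mu_i-\mu_j|$. Let $\zeta\notin\mathbb R$, and let $\Phi$ be a smooth function of these eigenvalues such that $\Phi$ and $\nabla\Phi$ grow at most polynomially. We integrate by parts against $f(\mu_i)\Phi$. There is no boundary term because $f(0)=0$. Summing over the nonzero eigenvalues, we have the algebraic identity
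\[
\sum_i\Big[f'(\mu_i)+\frac{|n-p|-1}{2\mu_i}f(\mu_i)-\frac{f(\mu_i)}2\Big]+\sum_{i<j}\frac{f(\mu_i)-f(\mu_j)}{\mu_i-\mu_j}=\frac{P-\zeta F'}{2\zeta}.
\]
Therefore
\begin{equation}\label{eq:loop}
\E[(P-\zeta F')\Phi]=-2\zeta\,\E\sum_if(\mu_i)\,\partial_i\Phi .
\end{equation}

Suppose $\eta=\im\zeta>0$ and $|\re\zeta-z|\le4g+\eta$. Then $|\zeta-\mu_+|\asymp g+\eta$, $|\zeta-\mu_-|\asymp M+\eta$, and the arguments of $\zeta-\mu_\pm$ lie in $(0,3\pi/4)$. Hence
\begin{equation}\label{eq:D}
|D|\asymp\sqrt{(g+\eta)(M+\eta)},\qquad \im F_1\ge\tfrac12\im D\ge\frac{c|D|}{1+g/\eta}.
\end{equation}
Let $V(\zeta)=\sum_i\mu_i|\zeta-\mu_i|^{-2}=-\im F/\eta$. Then $|F'|\le V$ and $\sum_i|f(\mu_i)f'(\mu_i)|\le|\zeta|V/\eta$.

Both $|F-F_0|$ and $|F-F_1|$ are at most $W=|D|+|P|^{1/2}$. Since $\im F<0<\im F_1$, we get $\eta V\le|F-F_1|\le W$. Also $|\partial_iP|\le2W|f'(\mu_i)|$. With $\psi=1+n/\eta$, the choice $\Phi=P^{r-1}\bar P^r$ in \eqref{eq:loop} yields
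\[
\E|P|^{2r}\le C\,\E\big[\psi W|P|^{2r-1}+\psi^2W^2|P|^{2r-2}\big].
\]
By H\"older's inequality $\|P\|_{2r}\le C\psi\|W\|_{2r}$, and so $\|P\|_{2r}\le C\psi(|D|+\psi)$. By \eqref{eq:sc2} and \eqref{eq:D}, $\psi\le C|D|(1+g/\eta)$. As $|\delta|\le|P|/\im F_1$, we conclude that
\begin{equation}\label{eq:delta}
\|\delta(\zeta)\|_r\le C(1+n/\eta)(1+g/\eta)^2 .
\end{equation}

On $\cG$ define $\Theta=(g/n)\max_{|\zeta-z|\le2g}|\delta(\zeta)|$. On this event $|\delta|^{1/4}$ is subharmonic in $|\zeta-z|<5g$, so
\[
\Theta^{1/4}\le C\int_0^{2\pi}\big|(g/n)\,\delta(z+4ge^{i\theta})\big|^{1/4}d\theta .
\]
By \eqref{eq:delta} and conjugation, the integrand has $L^{4r}$ norm at most $C|\sin\theta|^{-3/4}$, which is integrable. Thus
\begin{equation}\label{eq:Theta}
\|\Theta\one_\cG\|_r\le C .
\end{equation}

\paragraph{Step 2: the log-determinant.}
Let $H_0=F_0-n\log(1+F_0/n)-p\log(1+F_0/p)$. From $\zeta=(F_0+n)(F_0+p)/F_0$ we get $H_0'=F_0/\zeta$. Define
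\[
R(\zeta)=\sum_i\log(1-\mu_i/\zeta)-H_0(\zeta)-\tfrac12\log\big(1-F_0(\zeta)^2/(np)\big).
\]
This function vanishes at $z+i\infty$, and
\[
R'=\frac\delta\zeta+\frac{F_0'}D=\frac{\delta^2-\zeta\delta'}{\zeta D}-\frac{P-\zeta F'}{\zeta D}.
\]
Put $\tilde R=\re R(z+ig)$, so that $\partial_i\tilde R=-\re\,(z+ig-\mu_i)^{-1}$. Apply \eqref{eq:loop} with $\Phi=\tilde R^j$ and integrate along $\zeta=z+i\eta$, $\eta\ge g$. Fubini's theorem applies since $|F|\le\tr(Z\tp Z)/\eta$. We obtain
\begin{equation}\label{eq:stein}
\E\tilde R^{j+1}=\E[U_1\tilde R^j]+j\,\E[U_2\tilde R^{j-1}],\qquad j\ge0,
\end{equation}
with random variables satisfying
\[
|U_1|\le\int_g^\infty\frac{|\delta|^2+|\zeta\delta'|}{|\zeta D|}\,d\eta,\qquad
|U_2|\le\int_g^\infty\frac2{|D|}\max_{\zeta'=z\pm ig}\Big|\frac{F(\zeta)-F(\zeta')}{\zeta-\zeta'}\Big|\,d\eta .
\]
On this half-line $|\zeta|\asymp n+\eta$. By \eqref{eq:delta} and Cauchy's formula on circles of radius $\eta/2$, $\|\delta'\|_r\le C(n+\eta)/\eta^2$. Hence
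\[
\|U_1\|_r\le C\int_g^\infty\frac{n+\eta}{\eta^2\sqrt{M\eta}}\,d\eta\le\frac{Cn}{g\sqrt{Mg}}\le C .
\]
On the same half-line, $|\im F_0|\le\min\{M,\eta+|D|\}\le C\sqrt{M\eta}$ and $\|\delta\|_r\le Cn/g\le C\sqrt{M\eta}$. So $\|V(z+i\eta)\|_r\le C\sqrt{M/\eta}$. Moreover
\[
|F(z+i\eta)-F(z+ig)|\le\int_g^\eta V(z+it)\,dt,\qquad|F(z+ig)-F(z-ig)|=2gV(z+ig).
\]
Both difference quotients therefore have $L^r$ norm at most $C\sqrt{M/\eta}$, and
\[
\|U_2\|_r\le C\int_g^\infty\frac{d\eta}{\eta\sqrt{1+\eta/M}}\le C\log(2/q)\le CJ .
\]
The last inequality uses \eqref{eq:scales} and $J\ge\frac12\log k$.

Taking $j=0$ and $j=2r-1$ in \eqref{eq:stein} gives $|\E\tilde R|\le C$ and $\|\tilde R\|_{2r}\le C\sqrt J$. On $\cG$ we have $|R(z)-\tilde R|\le C(1+\Theta)$, because $|F_0'/D|\le M/|D|^2\le C/g$ between $z$ and $z+ig$. Consequently
\begin{equation}\label{eq:R}
|\E[R(z)\one_\cG]|\le C,\qquad\|R(z)\one_\cG\|_r\le C\sqrt J .
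\end{equation}
Since $1-F_0(z)^2/(np)=\epsilon$, on $\cG$ we have
\begin{equation}\label{eq:logdet}
\log\det(z-Z\tp Z)=p\log z+H_0(z)+\tfrac12\log\epsilon+R(z).
\end{equation}

\paragraph{Step 3: the top eigenvalue and eigenvector.}
By the Schur complement formula,
\[
\Psi(\zeta):=\frac{\det(\zeta-\Sigma)}{\det(\zeta-Z\tp Z)}=\frac1{e_1\tp(\zeta-\Sigma)^{-1}e_1}=\zeta-y\tp A(\zeta)y,\qquad A=I_n+Z(\zeta-Z\tp Z)^{-1}Z\tp ,
\]
and $\tr A=n+F$. Let $\Psi_0=\zeta-(1+\rho)(n+F_0)$. On $\cG$, for complex $|s|\le2$, put
\[
\varphi(s)=\frac qg\Psi_0(z+gs),\qquad\vartheta(s)=\frac qg(\Psi-\Psi_0)(z+gs).
\]
Direct substitution gives $\varphi(0)=0$ and $\varphi'(0)=1$. On this disc $|F_0'|\le C/q$, so $|\varphi|\le C$.

Given $Z$, the mean of $\vartheta(s)$ is $-(1+\rho)q\delta/g=O(\Theta/J)$. Its centered part is a Gaussian quadratic form, whose conditional $L^r$ norm is at most $C(q/g)\|A\|_{\rm F}$. Here
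\[
\|A\|_{\rm F}^2\le2n+2\sum_i|f(\mu_i)|^2\le Cn(1+|F'(z)|)\le C(n/q)(1+\Theta/J).
\]
Let $\Xi=\max_{|s|\le1}(|\vartheta|+|\vartheta'|+|\vartheta''|)$. By \eqref{eq:sc2}, \eqref{eq:Theta} and Cauchy's formula,
\begin{equation}\label{eq:Xi}
\|\Xi\one_\cG\|_r\le CJ^{-1/2},\qquad|\E[\vartheta(0)\one_\cG]|+|\E[\vartheta'(0)\one_\cG]|\le C/J .
\end{equation}
The event $\cE=\cG\cap\{\Xi\le J^{-1/4},\ \Theta\le J^{1/2}\}$ thus has $\Pp(\cE^c)\le CJ^{-r}$ for every $r$. In particular, \eqref{eq:R} and \eqref{eq:Xi} remain true with $\cE$ in place of $\cG$.

On $\cE$, if $C_0$ is large, $\varphi+\vartheta$ has a real zero $s_*$ with $|s_*|\le2\Xi$, and $s_*=-\vartheta(0)+O(\Xi^2)$. As $z+gs_*>\mu_1$, interlacing gives $\lambda_1=z+gs_*$. The residue of $1/\Psi$ at $\lambda_1$ is $(u\tp\hat u_n)^2$. Hence
\begin{equation}\label{eq:overlap}
\frac{(u\tp\hat u_n)^2}q=\frac1{q\Psi'(\lambda_1)}=1+\varphi''(0)\vartheta(0)-\vartheta'(0)+O(\Xi^2).
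\end{equation}
Since $|\omega_n|\le1$ everywhere, \eqref{eq:Xi} and \eqref{eq:overlap} prove \eqref{eq:omega}.

\paragraph{Step 4: the spherical integral.}
The last $p$ coordinates $v'$ of a uniform unit vector have density $\Gamma(k/2)\pi^{-k/2}(1-|v'|^2)^{-1/2}$ on the unit ball. In the eigenbasis of $\Sigma$ this gives the exact formula
\begin{equation}\label{eq:sph}
\int e^{\beta v\tp\Sigma v}dv=\frac{\Gamma(k/2)\,e^{\beta\lambda_1}}{\sqrt{\pi\beta^p\prod_{i\ge2}(\lambda_1-\lambda_i)}}\;\E_\xi\big[(1-U)^{-1/2};\,U<1\big],\qquad U=\sum_{i\ge2}\frac{\xi_i^2}{2\beta(\lambda_1-\lambda_i)},
\end{equation}
where the $\xi_i$ are auxiliary independent standard normals. The product equals $\Psi'(\lambda_1)\det(\lambda_1-Z\tp Z)$.

Work on $\cE$ and let $B(x)=\beta x-\frac12\log\det(x-Z\tp Z)$. Then $B'=\beta-(p+F)/(2x)$. Since $(p+F_0(z))/(2z)=\beta(1-q)$, we have $B'(z)=\beta q+O(\Theta/g)$. For $|x-z|\le g$ we have $p+|F|\le Cn$ and $|F'|\le C/q$, so
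\[
0\le B''(x)=\tfrac12\tr(x-Z\tp Z)^{-2}\le\frac C{nq}\le\frac{CJ}{g^2}.
\]
Interlacing and \eqref{eq:sc2} now give
\[
1-\E_\xi U=\frac{B'(\lambda_1)+O(1/g)}\beta=q\big(1+O(J^{-1/4})\big),\qquad\operatorname{Var}_\xi U\le\frac{B''(\lambda_1)}{\beta^2}\le\frac{Cq^2}J .
\]
So $(1-U)/q$ lies in $[0.9,1.1]$ with probability greater than $1/2$.

A positive combination of independent $\chi^2$ variables is self-decomposable, and every self-decomposable law is unimodal \cite{Yam}. The mode of $(1-U)/q$ exceeds $0.7$, since otherwise $[0.7,0.9]$ would also have probability greater than $1/2$. Its density is therefore at most $5$ on $(0,0.5)$. It follows that the expectation in \eqref{eq:sph} is $\asymp q^{-1/2}$. By \eqref{eq:overlap}, this cancels $\Psi'(\lambda_1)^{-1/2}\asymp q^{1/2}$. Stirling's formula then gives
\[
Y_n=-\frac n2\log(1+\rho)+\frac p2\log\frac p{2e\beta}+B(\lambda_1)+O(1).
\]
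Taylor's formula gives $B(\lambda_1)=B(z)-\beta qg\,\vartheta(0)+O(\Theta+J\Xi^2)$. Using $2\beta z=\rho n+p$ and $F_0(z)=p/\rho$, one checks from \eqref{eq:J} that
\[
-\frac n2\log(1+\rho)+\frac p2\log\frac p{2e\beta z}+\beta z-\frac12H_0(z)=J .
\]
With \eqref{eq:logdet} we arrive at
\[
Y_n=K(n)-\tfrac12R(z)-\beta qg\,\vartheta(0)+O(1+\Theta+J\Xi^2)\qquad\text{on }\cE .
\]
By \eqref{eq:sc2}, \eqref{eq:Theta}, \eqref{eq:R} and \eqref{eq:Xi},
\begin{equation}\label{eq:good}
|\E[(Y_n-K(n))\one_\cE]|\le C,\qquad\|(Y_n-K(n))\one_\cE\|_r\le C\sqrt J .
\end{equation}

\paragraph{Step 5: the exceptional event.}
The preceding steps apply to every integer $n'\ge n$, and $K(n')\le CJ(n')$. So there is a constant $C_1$ with $\Pp(Y_{n'}\ge C_1J(n'))\le CJ(n')^{-r}$ for every $r$. Given $a\ge C_1J+1$, take the largest $n'$ with $C_1J(n')\le a-1$. Then $n'\ge n$, and $J(n')\asymp a$ because $J'$ is bounded. By \eqref{eq:max}, $\Pp(Y_n\ge a)\le Ca^{-r}$. Together with the lower tail in \eqref{eq:max}, this gives $\|Y_n\|_8\le CJ$. Hence
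\[
\|(Y_n-K(n))\one_{\cE^c}\|_4\le CJ\,\Pp(\cE^c)^{1/8}\le C,
\]
and \eqref{eq:Y} follows from \eqref{eq:good}. \qed

\subsection{Proofs of Lemma \ref{lem:wald} and Proposition \ref{prop:up}}\label{app:up}

\begin{proof}[Proof of Lemma \ref{lem:wald}]
All sums run over $n_2\le t<n_3$, so they have $O(m\ell)$ terms. We compare the mixture with a nonanticipating plug-in statistic, in the spirit of \cite{LP05,XMX18}. Write $Y_{t+1}-Y_t=a_t+d_t$, where
\[
a_t=\frac12\Big[\frac{\rho q_t}{1+\rho q_t}(\hat u_t\tp x_{t+1})^2-\log(1+\rho q_t)\Big].
\]
Then $d_t$ is the log-ratio of the $\Pp_0$-predictive density of $x_{t+1}$ to the density of $\mathcal N(0,I_k+\rho q_t\hat u_t\hat u_t\tp)$. So $\E_0[e^{-d_t}\mid\cF_t]=1$. Thus $d_t$ has the same conditional mean as $\kappa(d_t)$, where $\kappa(d)=d-1+e^{-d}\ge0$. Also
\[
\E_0[a_t\mid\cF_t,u]=J'(t)+\alpha_t\Big(\frac{(u\tp\hat u_t)^2}{q_t}-1\Big),\qquad\alpha_t=\frac{\rho^2q_t^2}{2(1+\rho q_t)}\asymp\frac1m .
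\]
Put $e_t=\alpha_t\omega_t$ and $r_t=\kappa(d_t)+\alpha_t[(u\tp\hat u_t)^2/q_t-2]^+\ge0$. Then $Y_{t+1}-Y_t-J'(t)-e_t-r_t$ has mean zero given $\cF_t$.

Since $J'$ is monotone and bounded, its sums and integrals differ by $O(1)$. Optional stopping, \eqref{eq:Y} and \eqref{eq:local} give
\begin{equation}\label{eq:os}
\E_0Y_N=b+\E_0J(N)-J(n_*)+\E_0\sum_t(e_t+r_t)\one_{\{t<N\}}+O(1).
\end{equation}
By \eqref{eq:omega}, $\sum_t|\E_0e_t|\le C$ and $\|he_t\|_4\le C$. Taking $N=n_3$ in \eqref{eq:os} and using \eqref{eq:Y} at $n_3$, we find
\begin{equation}\label{eq:r}
\sum_t\E_0\kappa(d_t)\le\sum_t\E_0r_t\le C .
\end{equation}
So the $r_t$ contribute $O(1)$ to \eqref{eq:os} for every $N$.

For the $e_t$, we may subtract $\one_{\{t<n_*\}}$ from the indicator at a cost of $O(1)$. The difference of indicators vanishes unless $|t-n_*|\le|N-n_*|$. With $s_t=1+|t-n_*|/h$ we have $h|e_t|\le s_t+(he_t)^4s_t^{-3}$. Hence
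\[
\E_0\sum_{|t-n_*|\le|N-n_*|}|e_t|\le\frac1h\,\E_0\sum_{|t-n_*|\le|N-n_*|}s_t+\frac Ch\sum_ts_t^{-3}\le C+\frac{C\,\E_0(N-n_*)^2}{h^2}.
\]
Finally, $J(N)-J(n_*)=J'(n_*)(N-n_*)+O((N-n_*)^2/h^2)$ by \eqref{eq:local}.
\end{proof}

We record two tail bounds. Let $n\in[n_2,n_3]$ be an integer and $x=|n-n_*|/h$. Then $|J(n)-J(n_*)|\ge cx\sqrt\ell$. So \eqref{eq:Y}, \eqref{eq:max} and \eqref{eq:local} give
\begin{equation}\label{eq:tails}
\Pp_0(Y_n<b)\le Cx^{-4}\quad(n>n_*),\qquad\Pp_0\Big(\max_{t\le n}Y_t\ge b-x\Big)\le Cx^{-4}\quad(n<n_*).
\end{equation}
Both $b-K(n_2)$ and $K(n_3)-b$ are at least $c\ell$. The inequality $(X-a)^+\le X^2/a$ and \eqref{eq:Y} therefore give
\begin{equation}\label{eq:ends}
\E_0(Y_{n_2}-b)^+\le C,\qquad\E_0(b-Y_{n_3})^+\le C .
\end{equation}
From now on $\nu=\inf\{n\ge n_2:Y_n\ge b\}$.

\begin{proof}[Proof of Proposition \ref{prop:up}]
\emph{False alarms.} We may assume $\E_\infty\cT<\infty$. The process $\sum_{s\in m\mathbb Z,\,0\le s<t}L_{s,t}-\lceil t/m\rceil$ is a $\Pp_\infty$-martingale with mean zero. Optional stopping and Fatou's lemma give $\E_\infty\lceil\cT/m\rceil\ge e^b$. Hence $\E_\infty\cT\ge m(e^b-1)=\gamma$.

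\emph{Overshoot.} Let $N=\nu\wedge n_3$. By \eqref{eq:tails}, $\E_0(N-n_*)^2\le Ch^2$. For $n_2\le t<n_3$,
\[
(Y_{t+1}-b-3)^+\le(Y_t+a_t-b-2)^++\kappa(d_t).
\]
On $\{N>t\}$ we have $Y_t<b$. Given $(\cF_t,u)$, the variable $a_t$ is a bounded positive multiple of a $\chi_1^2$ variable minus a positive constant. Also $\E[\chi^2_1-a\mid\chi_1^2>a]\le2$ for $a\ge0$. Therefore
\begin{align*}
\E_0[(Y_t+a_t-b-2)^+;\,N>t]&\le C\,\Pp_0(N>t,\ Y_t+a_t>b+2)\\
&\le C\,\Pp_0(N=t+1)+C\,\Pp_0(d_t<-2).
\end{align*}
The last probability is at most $\E_0\kappa(d_t)$. Summing over $t$ and using \eqref{eq:r} and \eqref{eq:ends}, we get $\E_0Y_N\le b+C$. Lemma \ref{lem:wald} then gives $\E_0N\le n_*+Cm$.

\emph{Delay.} For $n\ge n_3$, \eqref{eq:Y} and $b\le\ell+1$ give $\Pp_0(\nu>n)\le CJ(n)^{-2}$. Since $J'\ge c/m$ there, these probabilities sum to $O(m)$. Thus $\E_0\nu\le n_*+Cm$.

As $w\ge2n_3\ge2n_c$, we have $2\ell\le J(w)\asymp\rho^2w$. So $\pi_w=\Pp_0(\nu>w)$ satisfies $\pi_w\le1/2$ and $w\pi_w\le C\rho^{-2}\le Cm$.

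Given $\tau$, start at the first grid point $s\ge\tau$ and cut the subsequent data into blocks of length $w$. The copies of $\nu$ started at these blocks are independent of $\cF_\tau$, and their outcomes within the blocks are independent. The rule $\cT$ stops no later than the first copy that ends within its block. Hence
\[
\DL(\cT)\le m+\frac{\E_0(\nu\wedge w)}{1-\pi_w}\le m+\E_0\nu+2w\pi_w\le n_*+Cm .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:low}}\label{app:low}

Truncating $T$ at a deterministic time does not increase $\DP(T)$. So we may assume $\gamma\le\gamma':=\E_\infty T<\infty$. We weight each change-point by its survival probability, as in \cite{PT}, and define the probability measures
\[
\Q(\tau=s,\,\cdot\,)=\frac{\Pp_s(T>s,\,\cdot\,)}{\gamma'},\qquad\Q_\infty(\tau=s,\,\cdot\,)=\frac{\Pp_\infty(T>s,\,\cdot\,)}{\gamma'},\qquad s\ge0 .
\]
Let $S=T-\tau$. Under $\Q$, the sequence $(u,x_{\tau+1},x_{\tau+2},\dots)$ has law $\Pp_0$ and is independent of $\tau$ and the past. Thus $S$ is a randomized stopping time of the post-change data. In this proof $Y_n=\log L_{\tau,\tau+n}$, and $\nu$ is defined from this process. The density of $\Q$ with respect to $\Q_\infty$, for $\tau$ and the data up to time $\tau+n$, is $e^{Y_n}$. Moreover,
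\begin{equation}\label{eq:QS}
\E_\Q S\le\DP(T),\qquad\Q_\infty(S\le n)=\frac{\E_\infty(T\wedge n)}{\gamma'}\le\frac n\gamma .
\end{equation}

\paragraph{Step 1: alarms before the spectral transition.}
We claim that, for $0<\eta<1$ and integers $1\le n\le(1-\eta)n_c$,
\begin{equation}\label{eq:sub}
\Q(S\le n)\le\big(2\eta^{-1/2}n/\gamma\big)^{1/2}+e^{-cn\eta^2}.
\end{equation}
Neither \eqref{eq:QS} nor \eqref{eq:sub} requires \eqref{eq:range}.

We use a conditional second moment, as in \cite{PWBM}. The first $n$ post-change samples form the matrix $\sqrt\rho\,\xi u\tp$ plus standard Gaussian noise, with $\xi\sim\mathcal N(0,I_n)$. Discard the event $|\xi|^2>n(1+\eta/3)$, which has probability at most $e^{-cn\eta^2}$. Let $\tilde L$ be the density of the remaining sub-probability with respect to pure noise.

A uniform unit vector $v\in\mathbb R^d$ satisfies $\E e^{av_1}\le e^{a^2/(2d)}$. By Gaussian averaging, $\E e^{\lambda dv_1^2/2}\le(1-\lambda)^{-1/2}$ for $0\le\lambda<1$. Let $(\xi',u')$ be an independent copy of $(\xi,u)$. Averaging first over the direction of $\xi'$,
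\begin{align*}
\E_\infty\tilde L^2&=\E\big[e^{\rho(\xi\tp\xi')(u\tp u')};\ |\xi|^2,|\xi'|^2\le n(1+\eta/3)\big]\\
&\le\E\,e^{\rho^2n(1+\eta/3)^2(u\tp u')^2/2}\le2\eta^{-1/2},
\end{align*}
because $(1-\eta)(1+\eta/3)^2\le1-\eta/4$. The Cauchy--Schwarz inequality and \eqref{eq:QS} give \eqref{eq:sub}.

Take $\eta=k^{-1/3}$ and $n_-=\lfloor(1-\eta)n_c\rfloor$. If $k$ exceeds a suitable constant, then $n_-\ge ck$, and \eqref{eq:range} gives
\[
n_-\Q(S\le n_-)\le C\rho^{-2}\big(k^{19/12}e^{-\ell/2}+ke^{-ck^{1/3}}\big)\le C\rho^{-2}\big(k^{2/3}e^{-\ell/24}+1\big)\le Cm .
\]
For bounded $k$ the same bound is trivial, since $n_-\le Cm$.

\paragraph{Step 2: alarms before $n_2$.}
We have $n_2/\gamma\le Ck\ell e^{-\ell}\le C\ell e^{-\ell/2}$. Also $K(n_2)\le\ell/3+\Lambda/12+C\le3\ell/8+C$. By \eqref{eq:QS} and \eqref{eq:Y},
\begin{equation}\label{eq:early}
\Q(S\le n_2)\le e^{2\ell/5}n_2/\gamma+\Q(Y_{n_2}>2\ell/5)\le C\ell^{-2}.
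\end{equation}
Since $n_2-n_-\le Cm\ell$, Step 1 and \eqref{eq:early} yield
\begin{equation}\label{eq:early2}
\E_\Q(n_2-S)^+\le n_-\Q(S\le n_-)+(n_2-n_-)\Q(S\le n_2)\le Cm .
\end{equation}

\paragraph{Step 3: locating the change-point.}
Let $H=n_2-n_1\asymp m\ell$ and $q=q_{n_1}$. Divide time into cells $\mathcal I_j=\{jH,\dots,(j+1)H-1\}$, $j\ge0$. Let $v_j$ be the top unit eigenvector of $\Sigma_{(j+1)H,\,(j+1)H+n_1}$. Let $\hat\tau_j$ maximize
\[
\sum_{t=s+1}^{(j+1)H}X_t,\qquad X_t=(v_j\tp x_t)^2-1-\rho q/4,
\]
over $s\in\mathcal I_j$. For $s\in\mathcal I_j$ put $G_s=1+|\hat\tau_j-s|/m$. Then $G_s\le C\ell$, and $G_s$ depends only on $x_{jH+1},\dots,x_{jH+n_2}$. In particular it is $\cF_{s+n_2}$-measurable.

Under $\Pp_s$ with $s\in\mathcal I_j$, the vector $v_j$ is computed from post-change data. By \eqref{eq:omega}, $(u\tp v_j)^2\ge q/2$ except with probability $C\ell^{-2}$. Given such $u$ and $v_j$, the $X_t$ with $jH<t\le(j+1)H$ are independent shifted $\chi_1^2$ variables with bounded scales. Their means equal $-\rho q/4$ for $t\le s$ and are at least $\rho q/4$ for $t>s$.

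If $\theta$ is a small constant multiple of $\rho q$, it follows that $\E e^{\theta X_t}\le e^{-c/m}$ for $t\le s$ and $\E e^{-\theta X_t}\le e^{-c/m}$ for $t>s$. The event $|\hat\tau_j-s|\ge am$ requires a sum of at least $am$ consecutive terms, adjacent to $s$, to have the wrong sign. By the maximal inequality for nonnegative supermartingales, its conditional probability is at most $2e^{-ca}$. Hence $\E_sG_s^2\le C+C\ell^2\ell^{-2}\le C$.

The event $\{T>s\}$ is contained in $\{T>jH\}$, which is independent of $G_s$. Since $H\le n_2\le\gamma$,
\[
\E_\Q G_\tau^2\le\frac{CH}{\gamma'}\sum_{j\ge0}\Pp_\infty(T>jH)\le\frac{C(\gamma'+H)}{\gamma'}\le C .
\]
Let $\mathcal A=\{n_2\le S\le n_3\}$. The indices $s$ with $n_2\le T-s\le n_3$ meet $O(1)$ cells, and $\sum_{s\in\mathcal I_j}G_s^{-2}\le Cm$ for each cell. Changing measure at time $T$,
\[
\E_\Q\big[G_\tau^{-2}e^{-Y_S};\mathcal A\big]=\frac1{\gamma'}\,\E_\infty\sum_{s\ge0:\ n_2\le T-s\le n_3}G_s^{-2}\le\frac{Cm}\gamma\le Ce^{-b}.
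\]
By the Cauchy--Schwarz inequality, the last two displays give
\begin{equation}\label{eq:key}
\E_\Q\big[e^{(b-Y_S)/2};\mathcal A\big]\le C .
\end{equation}

\paragraph{Step 4: conclusion.}
Let $N=\min\{\max\{S,n_2\},\nu,n_3\}$, a stopping time with values in $[n_2,n_3]$. For an integer $n_2\le n<n_*$, put $x=(n_*-n)/h\le C\sqrt\ell$. By \eqref{eq:early}, \eqref{eq:tails} and \eqref{eq:key},
\[
\Q(N\le n)\le\Q(S<n_2)+\Q\Big(\max_{t\le n}Y_t\ge b-x\Big)+\Q(\mathcal A,\ b-Y_S>x)\le Cx^{-4}.
\]
Since $N\le\nu$, the upper tail of $N$ is controlled by \eqref{eq:tails}. Thus $\E_\Q(N-n_*)^2\le Ch^2$.

Considering the possible values of $N$, we have
\[
(b-Y_N)^+\le(b-Y_S)^+\one_{\mathcal A}+(b-Y_{n_3})^++|b-Y_{n_2}|\one_{\{S<n_2\}} .
\]
The first two terms have bounded expectations by \eqref{eq:key} and \eqref{eq:ends}. So does the third, by \eqref{eq:early} and $\|b-Y_{n_2}\|_2\le C\ell$. Hence $\E_\Q Y_N\ge b-C$, and Lemma \ref{lem:wald} gives $\E_\Q N\ge n_*-Cm$. Finally $S\ge N-(n_2-S)^+$, so \eqref{eq:QS} and \eqref{eq:early2} give $\DP(T)\ge\E_\Q S\ge n_*-Cm$. \qed

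\end{document}
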